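# Sharp Sensory Edges in Pedestrian Flow Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-local crowd model of Cristiani, Priuli and Tosin, pedestrians follow time-optimal paths and are repelled by the people in a sector that turns with their chosen direction. Cartee and Vladimirsky proposed strict convexity of the velocity profiles as a consistency test for this model. We ask whether a state that passes the test can be advanced in time. Consider a uniform stream in a periodic corridor, at any positive density below the jam density, and any sector narrower than $180^\circ$. We prove that a generic small $C^\infty$ perturbation supported in a disc passes the test, yet on no time interval does it admit a $C^5$ solution leaving the stream undisturbed beyond the target. The same holds if attention fades like the $q$-th power of the angle to the edge of the sector, with $q<1$. For $q\ge1$, and for the exact half-disc, we prove short-time existence, uniqueness and stability for dilute crowds with a smooth repulsion law. The same thresholds decide whether low density alone guarantees consistency.

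**Key words.** pedestrian dynamics, non-local conservation laws, Hamilton-Jacobi equations, velocity profiles, ill-posedness

**AMS subject classifications.** 35L65, 35R25, 49N90, 91D10

## 1. Introduction.

Macroscopic crowd models transport a density $\rho(x,t)$ by a velocity that the pedestrians choose. In Hughes' model [9], each person solves a minimum-time problem for the current snapshot of the crowd. Cristiani, Priuli and Tosin [6] combined this principle with a non-local repulsion from everyone in a sensory sector of opening $\alpha\approx170^\circ$.

Cartee and Vladimirsky [4] stressed that the sector turns with the control, which makes the planning problem anisotropic. They called a model *consistent* if its direction field is uniquely defined almost everywhere, and tied this to strict convexity of the velocity profile. For densities linear in $x$, they showed that a profile containing the origin is strictly convex once $\alpha$ exceeds about $130.57^\circ$. They also displayed non-convex profiles for narrower sectors.

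Their test concerns a single instant. *Can a state that passes it be advanced in time?* Earlier results suggest that it can, because non-local interactions usually regularize. Models with smooth kernels and a prescribed field of preferred directions are well posed [5], and fields of view can be included [3]. Priuli [12] proved existence for a mean field game version of [6] with a smooth radially symmetric kernel, leaving the anisotropic case open. The closest warning we know of comes from particle systems, where a field of view attached to the velocity can force velocity jumps [7]. We know of no existence or non-existence theorem for the continuum model in which the optimization turns the sector.

The answer depends on the edges of the sector. We let attention vanish there to order $q\ge0$, with $q=0$ in the original model. The setting, described in section 2, is a periodic corridor in which the stream is uniform beyond the target line. Our results are as follows.

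| Sensor | Does low density ensure convex profiles? | Evolution of smooth data |
|---|---|---|
| $\alpha<180^\circ$, $0\le q<1$ | no | no $C^5$ solution for generic small localized perturbations of a uniform stream |
| $\alpha\le180^\circ$, $q\ge1$ | yes | well posed for a short time (dilute crowd, smooth repulsion) |
| $\alpha=180^\circ$, $q=0$ | yes, up to the jam density | well posed for a short time (dilute crowd, smooth repulsion) |

Section 3 settles the middle column. In section 4 we show that ripples almost parallel to a sharp edge grow at an unbounded rate. Section 5 turns this into our main result, non-existence for the nonlinear system. It covers the repulsion law and the $170^\circ$ sector of [4, 6]. Section 6 treats the well-posed cases, and section 7 lists what remains open.

The passage from unbounded growth rates to non-existence goes back to Hadamard [8]; see [11] for nonlinear first-order systems. Our argument uses an exponential weight and integrates some frequencies forward in time and the others backward. This device is borrowed from the theory of unique continuation [1, 10]. It applies here because pedestrians look only ahead.

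## 2. Optimal Control Formulation.

The corridor is $\mathcal C=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, and functions on it are viewed as periodic functions on the plane. We write $U_s=\{x_1\ge s\}$, $u(\theta)=(\cos\theta,\sin\theta)$ and $u^\perp=u'$. All $C^k$ norms are uniform norms.

A pedestrian at $x$ who chooses the direction $\theta$ moves with velocity
$$
v[\rho](x,\theta)=u(\theta)+w[\rho](x,\theta),\qquad 
w[\rho]=\int_{|y|<R}g(\arg y-\theta)\,\mathcal F(y)\,\rho(x+y)\,dy. \tag{2.1}
$$
The curve $\theta\mapsto v[\rho](x,\theta)$ is the *velocity profile*. Throughout, the repulsion law is
$$
\mathcal F(y)=-\mu(|y|)\frac{y}{|y|^2},\qquad \mu(r)=r^p\mu_1(r), \tag{2.2}
$$
where $p\ge0$, the function $\mu_1\ge0$ is Lipschitz on $[0,R]$, and $\mu_1(0)>0$. This includes both laws used in [4], namely $\mu=F\min(r/r_0,1)$ and $\mu\equiv F$.

With $a=\alpha/2\in(0,\pi/2]$, the angular weight is
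$$
g(\beta)=(\cos\beta-\cos a)^q\quad\text{for }|\beta|<a,\qquad g(\beta)=0\quad\text{for }a\le|\beta|\le\pi .
$$
We call the sensor *sharp* if $\alpha<\pi$ and $0\le q<1$, and *soft* if $q\ge1$. The *half-disc* is the case $\alpha=\pi$, $q=0$.

Let $M=\int_0^R\mu\,dr$ and $m(x,\beta)=\int_0^R\mu(r)\rho(x+ru(\beta))\,dr$. In polar coordinates,
$$
w=-\int m(x,\theta+\beta)u(\theta+\beta)\,g(\beta)\,d\beta,\qquad
w_\theta=\int m(x,\theta+\beta)u(\theta+\beta)\,dg(\beta). \tag{2.3}
$$
Here $dg$ is a finite measure, equal to $\delta_{-a}-\delta_a$ when $q=0$. Hence, with derivatives taken in both $x$ and $\theta$,
$$
\|w[\rho]\|_{C^k}+\|w_\theta[\rho]\|_{C^k}\le C_k\|\rho\|_{C^k}. \tag{2.4}
$$

Pedestrians in $\Omega=\{-L<x_1<0\}$ head for the target $\Gamma_d=\{x_1=0\}$. Let $\varphi(\cdot,t)$ be the minimum time to $\Gamma_d$ along paths in $\bar\Omega$, with the density frozen at time $t$. Put $H(x,P)=\max_\theta P\cdot v[\rho](x,\theta)$. As in [4], the system is
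$$
\rho_t+\nabla\cdot(\rho V)=0,\qquad H(x,-\nabla\varphi)=1,\qquad V=v[\rho](x,\theta_*), \tag{2.5}
$$
where $\theta_*$ attains the maximum for $P=-\nabla\varphi$.

In [4, 6] the sector is cut off at the boundary of the walking area. We instead let the corridor continue past the target, where people remain visible and have a constant density $\bar\rho\ge0$. The uniform stream is then an exact solution:
$$
\rho=\bar\rho,\qquad \varphi=-x_1/c,\qquad V=ce_1,\qquad c=1-\bar\rho M\int g(\beta)\cos\beta\,d\beta .
$$
We always assume $c>0$, that is, $\bar\rho$ is below the jam density.

A *$C^k$ solution on $[0,T]$* is a function $\rho$ on $\mathcal C\times[0,T]$ such that:

- $\rho_t$ and the spatial derivatives of $\rho$ of order at most $k$ are continuous and bounded;
- $\rho=\bar\rho$ on $U_0$;
- (2.5) holds in $\Omega$.

Our initial data will equal $\bar\rho$ near $\Gamma_d$, so the second condition says that the disturbance has not yet reached the target. Nothing else is prescribed for $x_1\le-L$, so non-existence will not depend on an inflow condition.

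We measure deviations from the uniform stream by
$$
\sigma=\rho-\bar\rho,\qquad \psi=-c\varphi-x_1 .
$$
Then $v[\rho]=cu+w[\sigma]$ and $H(x,e_1+\nabla\psi)=c$. Outside section 3, $w$ will mean $w[\sigma]$. Norms of $H$ are taken on $|P|=1$.

Call a map $\mathcal M$, defined near $0$ in $C^2$, *regular* if
$$
\begin{aligned}
\|\mathcal Mf\|_{C^2}&\le C\|f\|_{C^2},\\
\|\mathcal Mf\|_{C^k}&\le C_k(\|f\|_{C^{k-1}})\,(1+\|f\|_{C^k})\qquad(k\ge3),\\
\|\mathcal Mf-\mathcal M\tilde f\|_{C^2}&\le C(\|f\|_{C^3},\|\tilde f\|_{C^3})\,\|f-\tilde f\|_{C^2}.
\end{aligned}
$$
The following consequence of the method of characteristics is proved in Appendix A.

**Lemma 2.1.** *(a) If $\|w\|_{C^2}$ is small, every profile is a strictly convex curve around the origin. The maximizing angle $\Theta(x,P)$ is unique, and is the only critical angle near $\arg P$. Its derivatives of order less than $k$ are bounded in terms of $\|w\|_{C^k}$. The map $w\mapsto H-c$ is regular.*

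*(b) If $\|H-c\|_{C^2}$ is small, the map $H-c\mapsto\psi$ is regular, and $V=H_P(x,e_1+\nabla\psi)$. If also $H(\cdot,e_1)=c$ on $U_s$ for some $s\le0$, then $\psi$ vanishes on $U_s\cap\bar\Omega$, and its extension by zero to $U_0$ is as smooth as $H$.*

*All constants are uniform for $c\in[\frac12,1]$.*

If $\sigma=0$ on $U_s$, with $-L\le s\le0$, then $w(x,\theta)=0$ for $x_1>s$ and $\theta$ near $0$. So in the situation of (a) we have $\Theta(x,e_1)=0$ there, and
$$
\sigma=0\text{ on }U_s\quad\Longrightarrow\quad \psi=0,\ \ \theta_*=0,\ \ V=ce_1\ \text{ on }U_s. \tag{2.6}
$$

## 3. Velocity profiles and safe densities.

For two-crowd models, [4] gives a critical density below which all profiles are convex. We now determine when the non-local model has one. Here $w=w[\rho]$.

**Theorem 3.1.** *Let $\rho$ be continuous.*

*(a) For the half-disc, if $\sup|\rho|<1/(2M)$, every profile is a strictly convex $C^1$ curve around the origin, and $P\cdot v$ is maximized only by $u=P/|P|$.*

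*(b) For a soft sensor there is $\hat\rho>0$ such that every profile is strictly convex whenever $\sup|\rho|<\hat\rho$.*

*(c) For a sharp sensor there are smooth densities $\rho\ge0$, with $\sup\rho$ arbitrarily small, that have a non-convex profile.*

*Proof.* (a) The two edges point along $\pm u^\perp(\theta)$, so (2.3) gives
$$
v_\theta=\big(1-m(x,\theta+\tfrac\pi2)-m(x,\theta-\tfrac\pi2)\big)\,u^\perp(\theta).
$$
The scalar factor is positive. Thus $\partial_\theta(P\cdot v)$ has the sign of $P\cdot u^\perp$, and the profile is strictly convex with outer normal $u(\theta)$. It surrounds the origin because $u\cdot v\ge1-2M\sup|\rho|>0$.

(b) Now $g'$ has bounded variation, so a second $\theta$-derivative can be moved onto $g$ in (2.3). The profile is therefore within $C\sup|\rho|$ of the unit circle in $C^2$.

(c) Let $d(\tau_+^q)$ denote the measure $q\tau^{q-1}d\tau$ on $(0,\infty)$ if $q>0$, and $\delta_0$ if $q=0$. Choose $0\le b\in C_c^\infty(\mathbb R)$ with $\int b'\,d(\tau_+^q)>0$. For $q=0$ this means $b'(0)>0$. For $0<q<1$, integration by parts shows that any bump supported in $(1,2)$ will do.

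Fix $x$ and a bump $b_0\ge0$ supported at small positive radii. Set
$$
\rho(x+ru(\beta))=\varepsilon\, b_0(r)\,b\big((\beta+a)/h\big).
$$
By (2.3), $v_\theta(x,0)=e_2+O(\varepsilon)$ uniformly in $h$. Since $g(-a+h\tau)\sim(h\tau\sin a)^q$ for $\tau>0$, we also have
$$
h^{1-q}\,v_{\theta\theta}(x,0)\to \varepsilon K\,u(-a)\quad\text{as }h\to0,\qquad\text{with }K>0.
$$
Now $e_2\times u(-a)=-\cos a<0$. Taking first $\varepsilon$ and then $h$ small gives $v_\theta\times v_{\theta\theta}<0$ at $\theta=0$. The profile is $C^1$-close to the positively oriented unit circle, so it is not convex. $\square$

The bound in (a) is optimal, since the profile collapses to a point at $\rho\equiv1/(2M)$. Part (a) also shows that the gradient rule $u=-\nabla\varphi/|\nabla\varphi|$, which fails for general anisotropic models [4], is exact at $180^\circ$. Part (c) shows that the guarantee of [4] at $170^\circ$ does not extend from linear densities to all small ones.

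## 4. Ripples in a uniform stream.

The densities in Theorem 3.1(c) have large gradients. From now on we consider states for which Lemma 2.1 guarantees consistency.

The Hamilton-Jacobi equation and the first-order condition for $\theta_*$ read
$$
(e_1+\nabla\psi)\cdot\big(cu(\theta_*)+w(x,\theta_*)\big)=c,\qquad
(e_1+\nabla\psi)\cdot\big(cu^\perp(\theta_*)+w_\theta(x,\theta_*)\big)=0. \tag{4.1}
$$
Put $w^0(x)=w(x,0)$ and $z(x)=e_1\cdot w_\theta(x,0)$. Both are linear in $\sigma$. To first order,
$$
c\,\partial_1\psi\simeq-w_1^0,\qquad c\,\theta_*\simeq c\,\partial_2\psi+z,\qquad
\rho V\simeq c\rho e_1+\bar\rho\big(w^0+(z+c\,\partial_2\psi)e_2\big). \tag{4.2}
$$
Since $\psi$ and $w^0$ vanish on $U_0$, the linearized equation is $\sigma_t=\mathcal L\sigma$, where
$$
\mathcal L\sigma=-c\,\partial_1\sigma-\bar\rho\Big(\nabla\cdot w^0+\int_{x_1}^\infty\partial_2^2w_1^0\,dx_1'+\partial_2z\Big). \tag{4.3}
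$$
This operator commutes with translations, and $\mathcal L\sigma$ on $U_s$ depends only on $\sigma$ on $U_s$.

The last term is present only because the sector turns with the control. For $q=0$,
$$
z(x)=\cos a\int_0^R\mu(r)\big[\sigma(x+ru(-a))-\sigma(x+ru(a))\big]\,dr .
$$
A pedestrian turns away from the more crowded edge, since this removes people from view. A ripple with crests almost parallel to that edge is not averaged out, however short its wavelength.

To compute growth rates, let $\hat\mu(\nu)=\int_0^R\mu(r)e^{\nu r}dr$. For $\xi\in\mathbb R\times\mathbb Z$ and $\gamma>0$ put $\zeta=i\xi-\gamma e_1$. Then $\mathcal Le^{\zeta\cdot x}=\lambda_\gamma(\xi)e^{\zeta\cdot x}$, with
$$
\lambda_\gamma(\xi)=-c\zeta_1-\bar\rho\Big(\zeta\cdot W-\frac{\zeta_2^2}{\zeta_1}W_1+\zeta_2Z\Big), \tag{4.4}
$$
$$
W=-\int\hat\mu(\zeta\cdot u(\beta))\,u(\beta)g(\beta)\,d\beta,\qquad Z=\int\hat\mu(\zeta\cdot u(\beta))\cos\beta\,dg(\beta).
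$$
The estimate we need is proved in Appendix B.

**Lemma 4.1.** *Consider a sharp sensor and $\bar\rho>0$. Let*
$$
N_\gamma=\big\lceil\gamma^{(p+4)/(1-q)}\big\rceil,\qquad \xi_\gamma=\Big(N_\gamma\tan a+\frac{\gamma}{p+1},\ N_\gamma\Big).
$$
*For all large $\gamma$, we have $\operatorname{Re}\lambda_\gamma(\xi)\ge\gamma^2$ whenever $\xi$ is within $\sqrt\gamma$ of $\xi_\gamma$ or $-\xi_\gamma$.*

Three examples with $q=0$ and ordinary plane waves ($\gamma=0$, $\xi_1\ne0$) illustrate (4.4). They are not used in the proofs.

**Example 1: the original sector.** Take $\mu\equiv F$, $\alpha<\pi$ and $\xi=(N\tan a+\pi/(R\cos a),N)$. The $W$-terms are $O(\log N)$, and
$$
\operatorname{Re}\lambda_0=\tfrac2\pi\,\bar\rho FR\cos^2(\alpha/2)\,|\xi|+O(\log|\xi|).
$$
At $170^\circ$ we have $\cos^2(\alpha/2)\approx0.0076$, so this growth could easily go unnoticed on a coarse grid.

**Example 2: the half-disc.** Here $Z=0$, and $\operatorname{Im}W$ is half of the corresponding integral over the full disc. This gives
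$$
\operatorname{Re}\lambda_0=-\pi\bar\rho\,\frac{\xi_1^2}{|\xi|}\int_0^R\mu(r)J_1(r|\xi|)\,dr,
$$
where $J_1=-J_0'$ is the Bessel function. The rate is bounded for every law (2.2), and non-positive for $\mu\equiv F$.

**Example 3: the linear density approximation.** To save computing time, [4] suggests treating the density as linear inside the sector wherever it is nearly so. Doing this everywhere replaces $\hat\mu(\nu)$ by $M+M_1\nu$, with $M_1=\int_0^R r\mu\,dr$. The real multiples of $\xi_2^2$ in (4.4) then cancel, leaving
$$
\operatorname{Re}\lambda_0=-\tfrac12\bar\rho M_1(\alpha+\sin\alpha)\,\xi_1^2\le0 .
$$
The approximation therefore hides the instability.

## 5. Non-existence for sharp sensors.

Fix $s_1\in(-L,0)$ and a closed disc $D\subset\{s_1<x_1<0\}$. Let $C_D^\infty$ be the Fréchet space of real smooth functions supported in $D$.

**Theorem 5.1.** *Consider a sharp sensor, any law (2.2), and $\bar\rho>0$ with $c>0$. There are $\delta>0$ and a residual set $\mathcal G\subset C_D^\infty$, invariant under multiplication by non-zero constants, with the following property. Suppose that $\rho_0$ is smooth,*
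$$
\|\rho_0-\bar\rho\|_{C^2}<\delta,\qquad\text{and}\qquad \rho_0=\bar\rho+f\ \text{ on }U_{s_1}\ \text{ for some }f\in\mathcal G .
$$
*Then all initial velocity profiles are smooth and strictly convex, and the initial direction field is unique everywhere. However, there is no $T>0$ for which (2.5) has a $C^5$ solution on $[0,T]$ with $\rho(\cdot,0)=\rho_0$.*

In particular, the theorem applies to $\bar\rho+\varepsilon f$ for each $f\in\mathcal G$ and every small $\varepsilon\neq0$.

We choose $\delta\le1$ so that Lemma 2.1 applies whenever $\|\sigma\|_{C^2}\le\delta$, which is possible by (2.4). This gives the claims about the initial state. We also require that $\theta_*$ and $\Theta(\cdot,e_1)$ lie in
$$
I=[a-\tfrac\pi2,\ \tfrac\pi2-a],
$$
the set of directions for which the whole sector looks forward, and that $H_{P_1}(x,e_1+\tau\nabla\psi)\ge c/2$ for $0\le\tau\le1$. One $\delta$ serves for all $\bar\rho$ with $c\ge\frac12$.

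### 5.1. The nonlinear remainder.

The terms dropped in (4.2) contain extra derivatives, but they are quadratic. A $C^5$ bound lets us trade the second factor for those derivatives, on each set $U_s$ separately.

**Lemma 5.2.** *Let $\sigma=0$ on $U_0$, $\|\sigma\|_{C^2}\le\delta$ and $\|\sigma\|_{C^5}\le B$. Then $Q=-\nabla\cdot(\rho V)-\mathcal L\sigma$ satisfies*
$$
\|Q\|_{L^2(U_s)}\le C(B)\,\|\sigma\|_{L^2(U_s)}\qquad\text{for all }s\ge-L.
$$

*Proof.* By (2.6), $Q=0$ on $U_0$. Fix $s\in[-L,0]$ and define $h\le1$ by $h^5=\sup_{U_s}|\sigma|$. By (2.6) again, we may assume $h>0$. Constants below depend on $B$ but not on $s$.

The interpolation inequality $\|f\|_{C^j}\le C\|f\|_{C^0}^{1-j/k}\|f\|_{C^k}^{j/k}$ on $U_s$ gives $\|\sigma\|_{C^j(U_s)}\le Ch^{5-j}$ for $j\le5$. If $x\in U_s$ and $\theta\in I$, the sector lies in $U_s$. So (2.3) yields
$$
\|w\|_{C^j(U_s\times I)}+\|w_\theta\|_{C^j(U_s\times I)}\le Ch^{5-j}. \tag{5.1}
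$$

Since $\Theta(x,e_1)\in I$, it follows that $|H(x,e_1)-c|\le Ch^5$ on $U_s$. The equation for $\psi$ can be written as
$$
A\cdot\nabla\psi=c-H(x,e_1),\qquad A=\int_0^1H_P(x,e_1+\tau\nabla\psi)\,d\tau,\qquad A_1\ge c/2 .
$$
Integrating along $A$ up to $\Gamma_d$ gives $|\psi|\le Ch^5$ on $U_s$. By Lemma 2.1, $\psi$ is bounded in $C^5$ and $\theta_*$ in $C^4$. Interpolation gives $\|\psi\|_{C^j(U_s)}\le Ch^{5-j}$. The second equation in (4.1) now gives $|\theta_*|\le Ch^4$, and hence $\|\theta_*\|_{C^j(U_s)}\le Ch^{4-j}$.

Write $f\in\mathcal O_n$ if $\|f\|_{C^j(U_s)}\le Ch^{n-j}$ for $j=0,1,2$. Then $\mathcal O_{n+1}\subset\mathcal O_n$ and $\mathcal O_n\mathcal O_{n'}\subset\mathcal O_{n+n'}$. By the above estimates and the chain rule, uniformly in $\tau\in[0,1]$,
$$
\sigma,\ \ w(\cdot,\tau\theta_*),\ \ w_\theta(\cdot,\tau\theta_*)\in\mathcal O_5,\qquad
\nabla\psi,\ \ \theta_*,\ \ w_{\theta\theta}(\cdot,\tau\theta_*)\in\mathcal O_4 .
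$$
By Taylor's formula, the functions
$$
1-\cos\theta_*,\qquad \sin\theta_*-\theta_*,\qquad w(\cdot,\theta_*)-w^0,\qquad e_1\cdot w_\theta(\cdot,\theta_*)-z
$$
all belong to $\mathcal O_8$. Substituting into (4.1) and into $V=cu(\theta_*)+w(\cdot,\theta_*)$, we see that all three relations in (4.2) hold with errors in $\mathcal O_8$.

Differentiate the first relation twice in $x_2$ and integrate from $x_1$ to $0$:
$$
c\,\partial_2^2\psi=\int_{x_1}^\infty\partial_2^2w_1^0\,dx_1'+O(h^6).
$$
The divergence of the third relation then gives $|Q|\le Ch^6$ on $U_s$. Since $Q=0$ on $U_0$, also $\|Q\|_{L^2(U_s)}\le Ch^6$.

Finally, compare $\sigma$ with its Taylor polynomial of degree four on squares of side $r\le1$ in $U_s$. This gives
$$
h^5\le C\big(r^{-1}\|\sigma\|_{L^2(U_s)}+r^5B\big).
$$
Taking $r$ to be a small fixed multiple of $h$, we obtain $h^6\le C\|\sigma\|_{L^2(U_s)}$. $\square$

### 5.2. A necessary condition for existence.

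For $\gamma\ge1$, let $\hat f^\gamma$ be the unitary Fourier transform of $e^{\gamma(x_1-s_1)}f$ on $\mathcal C$. Unlabeled norms are $L^2$ norms. Define
$$
\|f\|_\gamma=\|\hat f^\gamma\|,\qquad E_\gamma=\{\xi:\operatorname{Re}\lambda_\gamma(\xi)\ge\gamma^2\},\qquad
\Delta_\gamma(f)=\|\hat f^\gamma\|-2\,\|1_{E_\gamma^c}\hat f^\gamma\| .
$$

**Lemma 5.3.** *Let $\|\rho_0-\bar\rho\|_{C^2}<\delta$ and $\rho_0=\bar\rho+f$ on $U_{s_1}$, with $f\in C^\infty_D$. If a $C^5$ solution exists on some $[0,T]$, then $\limsup_{\gamma\to\infty}\Delta_\gamma(f)<\infty$.*

*Proof.* By interpolation, $t\mapsto\sigma(t)$ is continuous in $C^2$. After shrinking $T$, Lemma 5.2 applies at all times. Constants below do not depend on $\gamma$ and remain valid if $T$ is decreased.

Let $\chi(x_1)$ be smooth, equal to $0$ for $x_1\le-L$ and to $1$ for $x_1\ge s_1$. Then $\tilde\sigma=\chi\sigma$ has compact support. The function $\tilde Q=\tilde\sigma_t-\mathcal L\tilde\sigma$ is bounded on $\mathcal C$. It equals $Q$ on $U_{s_1}$, because $\mathcal L$ looks only forward. By Fubini's theorem,
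$$
\int_{U_{s_1}}e^{2\gamma(x_1-s_1)}Q^2\,dx=\|Q\|^2_{L^2(U_{s_1})}+\int_{s_1}^\infty2\gamma e^{2\gamma(s-s_1)}\|Q\|^2_{L^2(U_s)}\,ds ,
$$
and the same identity holds for $\sigma$. The region $x_1<s_1$ contributes a bounded amount to $\|\tilde Q\|_\gamma$. So Lemma 5.2 gives
$$
\|\tilde Q\|_\gamma\le C\,(\|\tilde\sigma\|_\gamma+1).
$$

Let $y(t)$ be the Fourier transform of $e^{-\gamma^2t+\gamma(x_1-s_1)}\tilde\sigma(t)$. For each $\xi$ it solves
$$
y_t=(\lambda_\gamma-\gamma^2)\,y+r,\qquad\text{where }\ \|r(t)\|\le C(\|y(t)\|+1).
$$
Integrate forward from $0$ when $\xi\notin E_\gamma$, and backward from $T$ when $\xi\in E_\gamma$. In both cases the exponential factor has modulus at most one, so
$$
\|1_{E_\gamma^c}y(t)\|\le\|1_{E_\gamma^c}y(0)\|+\int_0^t\|r\|,\qquad
\|1_{E_\gamma}y(t)\|\le\|y(T)\|+\int_t^T\|r\| .
$$
Thus the finite number $S=\sup_t\|y(t)\|$ satisfies
$$
S\le\|1_{E_\gamma^c}y(0)\|+\|y(T)\|+CT(S+1).
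$$
Decrease $T$ so that $CT\le\frac12$. Since $\|y(0)\|\le S$, we obtain
$$
\Delta_\gamma(\tilde\sigma(0))\le2\|y(T)\|+1\le C'e^{\gamma L-\gamma^2T}+1 .
$$
The difference $\tilde\sigma(0)-f$ is supported in $x_1\le s_1$, so its norms $\|\cdot\|_\gamma$ are bounded. The claim follows from $|\Delta_\gamma(f_1)-\Delta_\gamma(f_2)|\le3\|f_1-f_2\|_\gamma$. $\square$

### 5.3. Generic data violate the condition.

*Proof of Theorem 5.1.* Define
$$
\mathcal G=\Big\{f\in C_D^\infty:\limsup_{\gamma\to\infty}\Delta_\gamma(f)=\infty\Big\}=\bigcap_{n\ge1}\mathcal G_n,\qquad 
\mathcal G_n=\bigcup_{\gamma\ge n}\{f:\Delta_\gamma(f)>n\}.
$$
By Lemma 5.3, no $f\in\mathcal G$ gives a solution. The set is invariant under scaling because $\Delta_\gamma(\varepsilon f)=|\varepsilon|\Delta_\gamma(f)$. Each $\mathcal G_n$ is open, so by Baire's theorem it remains to show that it is dense.

Functions $f_0$ supported in the interior of $D$ are dense in $C^\infty_D$, as one sees by contracting toward the center. Given such an $f_0$, we place a small ripple ahead of it. Choose $s_2>s_1$ and $0\ne b\in C_D^\infty$ with
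$$
\operatorname{supp}f_0\subset\{x_1<s_2\},\qquad \operatorname{supp}b\subset\{x_1>s_2\},
$$
and put
$$
f_\gamma=f_0+e^{-\gamma(x_1-s_2)}\,b(x)\cos(\xi_\gamma\cdot x).
$$
Since $|\xi_\gamma|$ grows only polynomially in $\gamma$, we have $f_\gamma\to f_0$ in $C_D^\infty$. On the other hand,
$$
e^{\gamma(x_1-s_2)}f_\gamma=b\cos(\xi_\gamma\cdot x)+o(1)\quad\text{in }L^2 .
$$
The norm of the right side tends to $\|b\|/\sqrt2$. Its Fourier transform has norm $o(1)$ outside the balls of radius $\sqrt\gamma$ about $\pm\xi_\gamma$. By Lemma 4.1, these balls lie in $E_\gamma$. Therefore
$$
\Delta_\gamma(f_\gamma)=e^{\gamma(s_2-s_1)}\big(\|b\|/\sqrt2+o(1)\big)\to\infty ,
$$
and $f_\gamma\in\mathcal G_n$ for all large $\gamma$. $\square$

## 6. Well-posedness for soft sensors and the half-disc.

Call the repulsion *smooth* if $\mathcal F(y)=-\Phi(y)y$, where $\Phi\ge0$ is smooth, radial, supported in $|y|\le R$, and positive at the origin. This is a case of (2.2) with $p=2$, so smoothing the repulsion does not rescue a sharp sensor. For the other sensors, the class of solutions used above gives a well-posed problem.

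**Theorem 6.1.** *Consider a smooth repulsion, and either a soft sensor or the half-disc. There is $\delta>0$, depending only on $L$, $\Phi$ and $g$, with the following property. Let $0<\ell<L/2$, and let $\rho_0$ be smooth with*
$$
0\le\rho_0\le\delta,\qquad \rho_0=\bar\rho\ \text{ on }U_{-\ell},\qquad \rho_0=0\ \text{ for }x_1\le-L+\ell .
$$
*Then (2.5) has exactly one $C^1$ solution on $[0,\ell]$ that starts from $\rho_0$ and vanishes for $x_1\le-L$. It is a $C^k$ solution for every $k$, and its profiles stay strictly convex. Two such solutions with the same $\bar\rho$ and $\ell$ satisfy*
$$
\|\rho(t)-\tilde\rho(t)\|_{C^0}\le C\|\rho_0-\tilde\rho_0\|_{C^0},
$$
*where $C$ depends on the data only through their $C^1$ norms.*

*Proof.* We first show that $H$ is two derivatives smoother than $\rho$. For a compactly supported kernel $K$, let
$$
\mathcal A_K\sigma(x,\theta)=\int K(y)\,\sigma(x+\mathrm{Rot}_\theta\,y)\,dy .
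$$
Integration by parts gives $\nabla_x\mathcal A_K=-\mathrm{Rot}_\theta\,\mathcal A_{\nabla K}$ and $\partial_\theta\mathcal A_K=-\mathcal A_{y^\perp\cdot\nabla K}$. If $K$ is Lipschitz and $\nabla K$ has bounded variation, this can be done twice, and
$$
\|\mathcal A_K\sigma\|_{C^{k+2}}\le C_k\|\sigma\|_{C^k}\qquad(k\ge0).
$$

For a soft sensor, $w=-\mathrm{Rot}_\theta\,\mathcal A_K\sigma$ with $K=g(\arg y)\Phi(y)y$. This kernel qualifies because $g'$ has bounded variation, so Lemma 2.1(a) applies when $\sup|\sigma|$ is small.

For the half-disc, $w$ need not gain two derivatives. But Theorem 3.1(a) identifies the maximizer, and gives
$$
H(x,u(\omega))=c-\mathcal A_K\sigma(x,\omega),\qquad K=\Phi(y)\max(y_1,0).
$$
This kernel qualifies too. Since $\Theta(x,e_1)=0$, implication (2.6) also holds.

Take $\delta$ so small that $c\ge\frac12$ and that Theorem 3.1 and the preceding discussion apply whenever $|\rho|\le3\delta$. For such densities, equal to $\bar\rho$ on $U_0$, Lemma 2.1(b) gives on $U_{-L}$
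$$
\|V[\rho]-ce_1\|_{C^1}\le C\delta,\qquad
\|V[\rho]\|_{C^{k+1}}\le C_k(\|\rho\|_{C^{k-1}})(1+\|\rho\|_{C^k})\quad(k\ge1), \tag{6.1}
$$
$$
\|V[\rho]-V[\tilde\rho]\|_{C^1}\le C(\|\rho\|_{C^1},\|\tilde\rho\|_{C^1})\,\|\rho-\tilde\rho\|_{C^0}. \tag{6.2}
$$

Set $\rho^0(t)=\rho_0$. Let $\rho^{n+1}$ solve the linear equation $\rho^{n+1}_t+\nabla\cdot(\rho^{n+1}V[\rho^n])=0$ with datum $\rho_0$ and zero inflow. For small $\delta$ we have $V_1>0$, and the density grows along characteristics by a factor of at most $e^{C\delta L}\le2$. By induction and (2.6), for $t\le\ell$,
$$
0\le\rho^n\le2\delta,\qquad \rho^n=0\ \text{ for }x_1\le-L+\ell,\qquad \rho^n=\bar\rho\ \text{ on }U_{-\ell+ct}.
$$

Suppose the iterates are uniformly bounded in $C^{k-1}$. Differentiating the linear equation $k$ times and using (6.1),
$$
\|\rho^{n+1}(t)\|_{C^k}\le C_k+C_k\int_0^t\big(\|\rho^{n+1}\|_{C^k}+\|\rho^n\|_{C^k}\big)\,dt' .
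$$
Gronwall's inequality bounds them uniformly in $C^k$. By induction this holds for every $k$. Subtracting consecutive equations and using (6.2),
$$
\|(\rho^{n+1}-\rho^n)(t)\|_{C^0}\le C\int_0^t\|\rho^n-\rho^{n-1}\|_{C^0}\,dt' .
$$
So the iterates converge uniformly, and by interpolation in every $C^k$. The limit is a solution with $0\le\rho\le2\delta$, and its profiles are strictly convex by Theorem 3.1.

If $\tilde\rho$ is another $C^1$ solution with zero inflow, then $d=\rho-\tilde\rho$ satisfies
$$
d_t+\nabla\cdot(d\,V[\rho])=-\nabla\cdot\big(\tilde\rho\,(V[\rho]-V[\tilde\rho])\big).
$$
As long as $|\tilde\rho|\le3\delta$, estimate (6.2) and Gronwall's inequality give the stability bound. For equal data, this shows that $\tilde\rho$ cannot reach $3\delta$ in absolute value, and uniqueness on $[0,\ell]$ follows. $\square$

The two theorems can be applied to the same data. Take $\rho_0=\bar\rho\chi(x_1)+\varepsilon f$, where $f\in\mathcal G$, the cutoff $\chi$ rises from $0$ near $x_1=-L$ to $1$ on $U_{s_1}$, and $\bar\rho>0$ and then $\varepsilon\ne0$ are small. With a smooth repulsion, this crowd evolves smoothly under a $180^\circ$ sector. If $\mathcal G$ is the set belonging to a $179^\circ$ sector, it has no $C^5$ evolution under that sector.

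## 7. Conclusions.

Convexity of the velocity profiles makes the direction field well defined at one instant, but it does not ensure a smooth evolution. For every sector narrower than a half-disc, generic small localized perturbations of a uniform stream have nearly circular profiles and no $C^5$ solution in our corridor problem. The cause is the dependence of the sector on the control, the feature emphasized in [4].

Smoothing the boundary of the sector is mentioned in [6] as an option. Our results show how much angular smoothing is needed: for $\alpha<180^\circ$, within the family considered, attention must fade at least linearly at the edges. The half-disc needs no angular smoothing, because people on its edges push only sideways and do not affect progress along the chosen direction.

Several questions remain. Theorem 5.1 does not exclude solutions less regular than $C^5$. Its proof uses an exactly uniform stream ahead of the perturbation, so it does not cover a finite crowd or a sector cut off at the exit. Theorem 6.1 requires a smooth repulsion; for the half-disc with the original law we have only Theorem 3.1(a) and Example 2. Finally, sectors wider than $180^\circ$ look backward and would need a different weighted estimate.

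## Appendix A. Regularity of the direction field.

We prove Lemma 2.1 using four standard operations: composition, solving a uniformly non-degenerate implicit equation, taking a flow over a bounded interval, and inverting a diffeomorphism with bounded inverse derivative.

For each of them, differentiating the defining identity $j\ge2$ times gives a relation that is linear in the $j$-th derivatives, with all other terms of lower order. Subtracting the once-differentiated identities shows that each operation is Lipschitz in $C^1$ on sets bounded in $C^2$. To show that a map is regular, it therefore suffices to check the first inequality in the definition, and to express the output and its first derivatives through the input and its first derivatives by these operations.

(a) The profile is $C^2$-close to a circle about the origin. For $P=u(\omega)$ we maximize $c\cos(\theta-\omega)+u(\omega)\cdot w(x,\theta)$. All maximizers lie near $\omega$, where this function is uniformly concave. So $\Theta$ is the unique solution near $\omega$ of
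$$
c\sin(\Theta-\omega)=u(\omega)\cdot w_\theta(x,\Theta),
$$
and $\|\Theta-\omega\|_{C^1}\le C\|w\|_{C^2}$. We have $|H-c|\le\|w\|_{C^0}$ and the envelope formulas
$$
H_x=u(\omega)\cdot w_x(x,\Theta),\qquad H_\omega=c\sin(\Theta-\omega)+u^\perp(\omega)\cdot w(x,\Theta).
$$
These give $\|H-c\|_{C^2}\le C\|w\|_{C^2}$ and the required representation.

(b) Let $\varepsilon=\|H-c\|_{C^2}$. For $|Y|\le\frac12$, solve $H(x,(1+G,Y))=c$ for $G(x,Y)$ near $\sqrt{1-Y^2}-1$. The two functions differ by $O(\varepsilon)$ in $C^2$, and $\nabla G=-(H_x,H_{P_2})/H_{P_1}$. The equation becomes $\partial_1\psi=G(x,\partial_2\psi)$, with $\psi=0$ on $\Gamma_d$. Its characteristics, parametrized by $x_1\in[-L,1]$, satisfy
$$
X'=-G_Y(x_1,X,Y),\qquad Y'=G_{x_2}(x_1,X,Y),\qquad X(0)=\eta,\quad Y(0)=0 .
$$
Since $G_{x_2}=O(\varepsilon)$ in $C^1$, Gronwall's inequality gives $|Y|+|Y_\eta|+|X_\eta-1|\le C\varepsilon$. Thus $\eta\mapsto X$ is a diffeomorphism of the circle. We obtain a classical solution with $\nabla\psi=(G,Y)$ along characteristics and $\|\psi\|_{C^2}\le C\varepsilon$. This is the required representation.

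For the corresponding $\varphi$, every admissible path satisfies $-\frac{d}{dt}\varphi\le H(x,-\nabla\varphi)=1$. Equality holds along $V=H_P(x,-\nabla\varphi)$, and these paths reach $\Gamma_d$ because $V_1>0$. By this verification argument [2], $\varphi$ is the minimum time.

Finally, if $H(\cdot,e_1)=c$ on $U_s$, then $G(\cdot,0)=0$ there. So $Y$ and $\psi$ vanish for $x_1\ge s$. $\square$

## Appendix B. Growth rate for a sharp sensor.

We prove Lemma 4.1. Since $\lambda_\gamma(-\xi)=\overline{\lambda_\gamma(\xi)}$, it suffices to take $\xi$ near $\xi_\gamma$. Write $\xi=(N\tan a+\kappa\gamma,N)$. As $\gamma\to\infty$, we have $N/N_\gamma\to1$ and $\kappa\to\kappa_0:=1/(p+1)$, uniformly in such $\xi$. For $|\beta|\le a$,
$$
\zeta\cdot u(\beta)=-\gamma(1-i\kappa)\cos\beta+iN\frac{\sin(\beta+a)}{\cos a}. \tag{B.1}
$$

One integration by parts gives $|\hat\mu(\nu)|\le C|\nu|^{-1}|\operatorname{Re}\nu|^{-p}$ for $\operatorname{Re}\nu\le-1$. Since $0\le\beta+a\le2a<\pi$, we obtain
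$$
|\hat\mu(\zeta\cdot u(\beta))|\le\frac{C\gamma^{-p}}{\gamma+N(\beta+a)} . \tag{B.2}
$$
Hence $|W|\le CN^{-1}\log N$. Also $|\zeta|\le CN$ and $|\zeta_1|\ge N\tan a$, so (4.4) gives
$$
\operatorname{Re}\lambda_\gamma=c\gamma+\bar\rho N\operatorname{Im}Z+O(\log N). \tag{B.3}
$$

To evaluate $Z$, put $\varepsilon=\gamma\cos^2a/N$, which tends to zero. By (B.2), the range $\beta\in[0,a]$ contributes $O(\gamma^{-p}/N)$. This is $o(\varepsilon^q\gamma^{-p-1})$ because $q<1$. On $[-a,0]$, substitute $\beta=-a+\varepsilon\tau$. For fixed $\tau\ge0$, formulas (B.1) and (2.2) give
$$
(\gamma\cos a)^{p+1}\,\hat\mu(\zeta\cdot u(\beta))\to\mu_1(0)\,\Gamma(p+1)\,(1-i\kappa_0-i\tau)^{-p-1}.
$$
By (B.2), the left side is bounded by $C/(1+\tau)$.

If $q>0$, the measure $(\varepsilon\sin a)^{-q}dg$ has a density in $\tau$ that is at most $C\tau^{q-1}$ and tends to $q\tau^{q-1}$. If $q=0$, it is $\delta_0$. By dominated convergence,
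$$
\frac{(\gamma\cos a)^{p+1}}{(\varepsilon\sin a)^q}\,Z\ \to\ \mu_1(0)\cos a\ \Gamma(p+1)\int(1-i\kappa_0-i\tau)^{-p-1}\,d(\tau_+^q).
$$
For $q>0$, rotate the contour to the ray $\tau=i(1-i\kappa_0)s$, $s>0$. This is allowed because the ray lies in the first quadrant, where $\operatorname{Re}(1-i\kappa_0-i\tau)\ge1$, and because $q<p+1$. The result is a Beta integral, and the limit equals
$$
\mu_1(0)\cos a\ \Gamma(q+1)\,\Gamma(p+1-q)\ e^{i\pi q/2}\,(1-i\kappa_0)^{q-p-1}.
$$
This formula is also correct for $q=0$. The argument of this complex number is
$$
\tfrac{\pi q}{2}+(p+1-q)\arctan\kappa_0\in\big(0,\tfrac\pi2+1\big),
$$
so its imaginary part is positive. Therefore, for large $\gamma$ and some $c_0,c_1>0$,
$$
N\operatorname{Im}Z\ge c_0\,N^{1-q}\gamma^{q-p-1}\ge c_1\gamma^3 .
$$
Since $\log N=O(\log\gamma)$, the lemma follows from (B.3). $\square$
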